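# Minimax Optimal Reward-Free Reinforcement Learning in Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reward-free reinforcement learning in a linear MDP with dimension $d$, horizon $H$ and $A$ actions, where one dataset must serve $M$ reward functions. For $H\log_2A\le d\le A$ and small $\epsilon$, we prove that the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{dH^3}{\epsilon^2}\big(\sqrt H\log A+\min\{d,\log M\}\big)\Big).$$
For one hidden reward, this lowers the $\widetilde O(d^2H^4/\epsilon^2)$ bound of Hu et al. (2023) to the optimal $\widetilde O(dH^{7/2}\log A/\epsilon^2)$. For all rewards simultaneously, we obtain the optimal $\widetilde O(d^2H^3/\epsilon^2)$ once $d\ge\sqrt H\log_2A$. The algorithm uses regression weights that depend on the next state. The lower bound is built on a finite affine plane.

## 1 Introduction

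In reward-free exploration (RFE), an agent collects trajectories without seeing rewards. It must later plan for rewards revealed after the interaction has ended (Jin et al., 2020a). Linear MDPs (Jin et al., 2020b) are the standard model for this problem on large state spaces.

The best published upper bound in this model is $\widetilde O(d^2H^4/\epsilon^2)$, due to Hu et al. (2023), who also prove an $\Omega(d^2H^3/\epsilon^2)$ lower bound. Their hard instance has $2^{d-1}$ actions, while their algorithm enumerates the actions. Their analysis also treats the planning reward as fixed in advance (their Lemma A.11). This leads to a finer question:

*What is the minimax cost of RFE, given the number of actions and the number of rewards?*

Our contributions are as follows.

- We give an algorithm, NSW-RFE (next-state-weighted RFE). Its leading term is below $d^2H^4/\epsilon^2$ by a power of $H$ for every $A$ and $M$.
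- We prove lower bounds that match for every $M$ when $H\log_2A\le d\le A$. For the class of all rewards, they match when $\sqrt H\log_2A\le d\le A$.
- If a polynomially long list of candidate rewards is known, the algorithm runs in polynomial time. Without such a list, exploration uses an exponential-time search.

**Notations** We write $x=(s,a)$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The letters $C,c$ denote positive constants. Tildes hide polylogarithmic factors in $d,H,1/\epsilon,1/\delta$, but not in $A$ or $M$.

## 2 Related Works

**Reward-Free Exploration in Tabular MDPs** With $S$ states, serving all rewards costs $\widetilde\Theta(S^2AH^3/\epsilon^2)$ episodes (Ménard et al., 2021; Ridel & Cohen, 2026). Polynomially many rewards cost $\widetilde\Theta(SAH^3/\epsilon^2)$ (Li et al., 2024). Chen & Zhang (2026) study known reward lists. Theorem 6.1 shows that the analogous rate $\widetilde O(dH^3\log A/\epsilon^2)$ is unattainable in linear MDPs.

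**RFE with Linear Function Approximation** Table 1 compares the leading terms.

Table 1: Episodes times $\epsilon^2$, up to logarithms.

| Work | Rewards | Bound |
|---|---|---|
| Wagenmaker et al. (2022) | all | $d^2H^5$ |
| Hu et al. (2023); Zhang et al. (2024) | one | $d^2H^4$ |
| Theorem 4.1 | one | $dH^{7/2}\log A$ |
| Theorem 4.1, $d\ge\sqrt H\log_2A$ | all | $d^2H^3$ |
| Lower bound (Theorem 6.1), $d\ge H\log_2A$ | one | $dH^{7/2}\log A$ |
| Lower bound (Theorem 6.1) | all | $d^2H^3$ |

**Borrowed Techniques** Optimizing one design over all steps follows Li et al. (2024). Wagenmaker & Jamieson (2022) develop experimental design in linear MDPs. Down-weighting samples of high leverage appears in Zhou & Gu (2022). Trading $d$ for $\log A$ through independent samples goes back to Auer (2002). We also use total-variance arguments (Azar et al., 2017), classical chaining, and the CoverTraj routine of Wagenmaker et al. (2022). Theorem 6.1(b) adapts the tabular lower bounds of Jin et al. (2020a) and Ridel & Cohen (2026).

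## 3 Preliminaries

The MDP has a measurable state space, $A\ge2$ actions, kernels $\mathbb P_1,\dots,\mathbb P_H$ and an unknown initial distribution. We write $\mathbb P_hf(x)$ and $\mathbb V_hf(x)$ for the conditional mean and variance of $f(s_{h+1})$. The optimal value function for reward $r$ is $V_h^r$, with $V_{H+1}^r=0$.

**Definition 3.1 (Linear MDP).** There are known features with $\|\phi(x)\|\le1$ and unknown vector measures $\mu_h$ such that $\mathbb P_h(\cdot\mid x)=\langle\phi(x),\mu_h(\cdot)\rangle$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. Rewards have the form $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ with $\|\theta_h\|\le W\sqrt d$, for a constant $W\ge1$.

**Reward-Free Exploration** An algorithm explores for $K$ episodes and then maps each reward to a Markov policy. It is *$(\epsilon,\delta,M)$-correct* if the following holds for every linear MDP and every fixed, undisclosed set $\mathcal R$ of at most $M$ rewards. With probability at least $1-\delta$, its policies are $\epsilon$-optimal for all $r\in\mathcal R$. The case $M=\infty$ covers all rewards simultaneously. Put
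$$\kappa=\min\{d,\log_2A\},\qquad \mathfrak m=\min\{d,\log M\}.$$

## 4 Algorithm and Main Results

The input is a budget $n$, a power of two. Set
$$\iota=\log(9dHn/\delta),\quad\lambda=n^{-2},\quad D=8dH\iota,\quad R=(W+H)\sqrt d.$$
The symbol $\Pi$ stands for any quantity bounded by $C(dH\iota)^C$ and may change from line to line. *Pilot batches* consist of $\Pi$ fresh episodes.

### 4.1 Exploration Phase

At each state we keep one action per cell of a feature grid of side $1/(n\sqrt d)$. This leaves $A'\le\min\{A,(3n\sqrt d)^d\}$ actions. Optimal $Q$-functions are linear with parameter norm at most $R$, so the loss is at most $HR/n$. From now on we work in this reduced MDP. Set
$$\bar\kappa=\log(2nA')+\iota,\quad L_0=\big\lceil\min\{\bar\kappa\sqrt H,\ \bar\kappa^{2/3}D^{1/3}\}\big\rceil,\quad L_1=\lceil dH\iota^2\Pi_0\rceil,$$
where $\Pi_0$ is the polynomial in Lemma A.1. Let $T$ be the least power of two above $18D^2R^2\sqrt{L_1}$.

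**Base Design at Level $L$** Start from $\Sigma_{0,h}=\lambda LI$. For $t=1,\dots,L$:

1. Use Lemma A.2 to find a $1/L$-optimal policy $\pi_t$ for the rewards $\beta_{t,h}=\min\{1,\|\phi\|^2_{\Sigma_{t-1,h}^{-1}}\}$.
2. On a pilot batch from $\pi_t$, compute the step-$h$ empirical mean $\widehat C_{t,h}$ of $\min\{1,\|\phi\|^{-2}_{\Sigma_{t-1,h}^{-1}}\}\phi\phi^\top$. Set $\Sigma_{t,h}=\Sigma_{t-1,h}+\widehat C_{t,h}$.

Let $\rho$ be the uniform mixture of the $\pi_t$, and define
$$B_h=L\Sigma_{L,h}^{-1},\quad\psi_h=B_h^{1/2}\phi,\quad w_h=\min\{1,L/\|\psi_h\|^2\},\quad z_h=\sqrt{w_h}\,\psi_h,\quad\ell_h=\max\{1,\|z_h\|\}.$$

**Next-State Weights** Let $U_u(y)=\max_a\langle\phi(y,a),u\rangle$. A *label* is a sequence
$$q_h(x,y)=U_{u_h}(y)-U_{u_h'}(y)-\langle\phi(x),u_h''\rangle,$$
whose vectors lie in a fixed $1/n$-net of the ball of radius $DR$. There are at most $e^\Pi$ labels, and $|q_h|\le3DR$.

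A *design* $\mathcal D$ is a list of pairs (policy, weight function). It contains $(\rho,g\equiv1)$ with mass $1$. It also contains at most $T$ pairs $(\pi,g)$ of mass $1/T$, where $g_h(x,y)=q_h(x,y)^2/\ell_h(x)$ for a label $q$.

Let $\mathbb E_{\mathcal D}$ be the mass-weighted sum of expectations over the step-$h$ transition $(x',s')$ of each listed policy, using that policy's $g$. Define
$$G_h(y)=\lambda B_h+\mathbb E_{\mathcal D}\big[g_h(x',y)\,z_h(x')z_h(x')^\top\big],$$
$$\mathcal V_h(x;q)=\mathbb E_{\mathcal D}\Big[\big(g_h(x',s')\,z_h(x)^\top G_h(s')^{-1}z_h(x')\,q_h(x,s')\big)^2\Big].$$
A *sample of size $N$* runs each listed policy for $N$ times its mass episodes. Replacing $\mathbb E_{\mathcal D}$ by $N^{-1}\sum_i$ throughout gives $\widehat G_h$ and $\widehat{\mathcal V}_h$.

**Algorithm 1 (NSW-RFE: Exploration Phase)**

1. Build base designs $\mathcal D^0,\mathcal D^1$ at levels $L_0,L_1$. Superscripts $0,1$ refer to them.
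2. Repeat at most $T$ times:
   - Compute $\widehat{\mathcal V}$ from a pilot sample of $\mathcal D^1$.
   - For each label $q$, apply Lemma A.2 with accuracy $1$ to the reward $\widehat{\mathcal V}_h(x;q)/\ell^1_h(x)-4q_h(x,y)^4$. This gives a policy $\pi_q$ and a value $v_q$.
   - If every $v_q\le6D$, exit. Otherwise add $(\pi_q,q^2/\ell^1)$ to $\mathcal D^1$, for a $q$ maximizing $v_q$.
3. Draw fresh samples of size $n$ from $\mathcal D^0$ and $\mathcal D^1$.
4. Build $\widetilde{\mathbb P}_h$ by Lemma A.1 with $N=\lceil n/\Pi_0\rceil$.

### 4.2 Planning Phase

From the step-$h$ transitions $(x_i,s_i')$ of sample $j\in\{0,1\}$, form
$$\xi_h^j(f)=\frac1n\sum_i g_{i,h}(x_i,s_i')\,w_h^j(x_i)\,\widehat G_h^j(s_i')^{-1}\psi_h^j(x_i)\,f(s_i').$$
Let $\mathcal X_h^0=\{\|\psi_h^0\|^2\le L_0\}$ and $\mathcal X_h^1=\{\|\psi_h^1\|^2\le L_1\}\setminus\mathcal X_h^0$, and let $\mathcal X_h^2$ be the rest. Define
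$$\widehat{\mathbb P}_hf=\begin{cases}\langle\psi_h^0,\xi_h^0(f)\rangle&\text{on }\mathcal X_h^0,\\ \langle\psi_h^1,\xi_h^1(f)\rangle\big/\max\{\langle\psi_h^1,\xi_h^1(1)\rangle,\tfrac12\}&\text{on }\mathcal X_h^1,\\ \widetilde{\mathbb P}_hf&\text{on }\mathcal X_h^2.\end{cases}$$

**Algorithm 2 (NSW-RFE: Planning Phase)** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, let $\widehat Q_h$ be $r_h+\widehat{\mathbb P}_h\widehat V_{h+1}$ clipped to $[0,H-h+1]$, and let $\widehat V_h=\max_a\widehat Q_h$. Return the greedy policy.

### 4.3 Main Results

**Theorem 4.1 (Upper bound).** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $1\le M\le\infty$. For a suitable $n$, NSW-RFE is $(\epsilon,\delta,M)$-correct, and its number of episodes is*
$$\widetilde O\Big(\frac{dH^3}{\epsilon^2}\Big(\mathfrak m+\min\big\{\kappa\sqrt H,\ \kappa^{2/3}(dH)^{1/3}\big\}\Big)+\frac{\mathrm{poly}(d,H)}\epsilon\Big).$$

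**Remark 4.2.** For one reward and polynomially many actions, the leading term improves on Hu et al. (2023) by a factor of at least $d\sqrt H$, up to logarithms. For all rewards and $\kappa\sqrt H\le d$, the factor is $H$. It is at least $H^{1/3}$ in every regime. The lower-order polynomial is not optimized.

**Remark 4.3 (Computational Tractability).** Only the search over labels takes exponential time. If $\mathcal R$ is known in advance and $\log M\le d$, the same bound holds with running time polynomial in $d,H,A,M,n$ (Appendix D).

## 5 Mechanism

This section outlines the argument, which is proved in Appendix A.

**Step 1: Cover All Steps with One Design** Under every policy, the truncated leverages $\|z_h\|^2$ sum to at most $D$ in expectation. So a policy spends on average at most $m_0=\min\{H,D/L_0\}$ steps outside $\mathcal X^0$.

**Step 2: Control Variance by Fourth Moments** A value function may have small variance along the target policy and large variance on the data used to evaluate it. Weights that depend on the next state reduce this mismatch. They introduce no bias, because $\widehat G_h(y)$ is inverted separately for each $y$. A potential argument then bounds the estimator's variance by fourth moments along the target policy itself.

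**Step 3: Serve Many Rewards by Chaining in Time** Rewards have $dH$ parameters, but $2^k$ consecutive steps change a value by at most $2^k$. Approximating values on dyadic time intervals reduces the cost of uniformity to $\mathfrak m$.

**Step 4: Bound the Sub-optimality Gap** Up to logarithms, the squared error is $(H^2D/n)(L_0+\bar\kappa\sqrt{m_0}+\mathfrak m)$. Our choice of $L_0$ ensures $\bar\kappa\sqrt{m_0}\le L_0$.

## 6 Lower Bound and Sub-Optimality Gap

**Theorem 6.1 (Lower bound).** *Let $H\ge4$, $140\le d\le A$, $\epsilon\le10^{-3}$ and $\delta\le1/8$. Every $(\epsilon,\delta,M)$-correct algorithm that uses at most $K$ episodes satisfies:*

*(a) $K\ge c\,d\kappa H^3\sqrt{\min\{H,d/\kappa\}}\big/(\epsilon^2\log H)$, already for $M=1$;*

*(b) $K\ge c\,dH^3\mathfrak m/\epsilon^2$, if $M\ge(dH)^2$.*

*Proof Sketch.* In (a), each reward is a line of an affine plane over $\mathbb F_p$, with $p\approx\sqrt{\min\{H,d/\kappa\}}$. A visit to a point is informative mainly about the line along which the agent arrived. The agent must therefore divide its effort among the $p$ lines through each point. Part (b) follows from Fano's inequality. Appendix B has the full proofs. □

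### 6.1 Towards Minimax Optimality

**Corollary 6.2.** *Under the conditions of Theorem 6.1, let $\epsilon\le1/\mathrm{poly}(d,H)$. If $d\ge H\log_2A$, the minimax sample complexity for every $M$ is*
$$\widetilde\Theta\big(dH^3(\sqrt H\log A+\mathfrak m)/\epsilon^2\big).$$
*If $d\ge\sqrt H\log_2A$ and $M=\infty$, it is $\widetilde\Theta(d^2H^3/\epsilon^2)$.*

This combines the two theorems, noting that $\mathfrak m$ is logarithmic when $M<(dH)^2$. Outside these regimes our bounds need not match.

## 7 Conclusion

When $H\log_2A\le d\le A$, one hidden reward costs $dH^{7/2}\log A/\epsilon^2$ episodes, up to logarithms. Further rewards add nothing to this order until $\log M$ reaches $\sqrt H\log A$. We have not settled the rate for smaller $d$, or whether it can be attained in polynomial time without a reward list.

## References

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
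- Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Azar, Osband, Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Chen, Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Hu, Chen, Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. ICLR, 2023.
- Jin, Krishnamurthy, Simchowitz, Yu. Reward-free exploration for reinforcement learning. ICML, 2020a.
- Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020b.
- Li, Yan, Chen, Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- Massart. About the constants in Talagrand's concentration inequalities for empirical processes. Annals of Probability, 2000.
- Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
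- Ridel, Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.
- Wagenmaker, Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.
- Zhang, Zhang, Zhou, Gu. Uncertainty-aware reward-free exploration with general function approximation. ICML, 2024.
- Zhou, Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.

## A Proof of Upper Bound (Theorem 4.1)

### A.1 Notations and Preliminaries

We assume $n\ge\Pi$ throughout. The proof uses at most $\Pi$ high-probability events, each conditional on the earlier stages. Giving each failure probability $\delta/\Pi$ keeps the total below $\delta$, and the lemmas are stated on these events. Write $\|f\|_h^2=\sup_\pi\mathbb E^\pi f(s_h)^2$.

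**Lemma A.1 (Coarse regression).** *There is $\Pi_0=\mathrm{poly}(d,H,\iota)$ such that, for $2\le N\le n$, at most $\Pi_0N$ episodes yield estimators*
$$\widetilde{\mathbb P}_hf=\phi^\top\Lambda_h^{-1}\sum_i\phi(x_i)f(s_i'),\qquad\Lambda_h=I+\sum_i\phi(x_i)\phi(x_i)^\top,$$
*built from independent runs for different $h$. The function $e_h=\|\phi\|_{\Lambda_h^{-1}}$ satisfies $\sup_\pi\mathbb E^\pi e_h^2\le C\iota/N$. For $f$ independent of run $h$, with probability at least $1-e^{-t}$,*
$$|\widetilde{\mathbb P}_hf-\mathbb P_hf|\le C\|f\|_\infty\sqrt{d\iota+t}\;e_h.$$

*Proof.* Each coordinate of $\mu_h$ has total variation at most $\sqrt d$. Pad the features to dimension $d^2+1$, using the last coordinate for a dummy start state. Then Lemma C.1 applies. Take $m=\lceil\log_2N\rceil$ and $\gamma_i^2=\min\{1,2^i/N\}$. Since $e_h\le1$,
$$\mathbb E^\pi e_h^2\le\sum_{i\le m}2^{1-i}\gamma_i^2+2^{-m}\le(2m+1)/N.$$
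The last claim is Lemma C.2 plus the ridge bias, which is at most $\sqrt d\|f\|_\infty e_h$. □

**Lemma A.2 (Coarse optimization).** *Consider at most $e^\Pi$ known rewards $F_h(x,y)=\sum_{k=0}^4a_{h,k}(x)b_{h,k}(y)$, with factors bounded by $\Pi$. Let $J_F(\pi)=\sum_h\mathbb E^\pi F_h(x_h,s_{h+1})$ and $\eta\ge1/\Pi$. From $\Pi$ episodes one can compute, for each $F$, a policy $\pi_F$ and a value $v_F$ with*
$$\sup_\pi J_F(\pi)\le v_F+\eta,\qquad J_F(\pi_F)\ge v_F-\eta.$$

*Proof.* Run value iteration with $Q_h=\sum_ka_{h,k}\widetilde{\mathbb P}_hb_{h,k}+\widetilde{\mathbb P}_hV_{h+1}$, clipped at $\pm(H-h+1)$ times a known bound on $|F|$. The function $V_{h+1}$ is independent of run $h$. Lemma A.1 and a union bound therefore bound all Bellman errors by $\Pi e_h$.

Telescoping shows that every policy has value at most $\mathbb EV_1(s_1)+\Pi/\sqrt N$. The greedy policy has value at least $\mathbb EV_1(s_1)-\Pi/\sqrt N$. Take $N$ to be a large enough polynomial, and estimate $\mathbb EV_1(s_1)$ from fresh initial states. □

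### A.2 High Probability Events in Exploration Phase

**Lemma A.3.** *The base design at level $L\le\Pi$ satisfies $B_h\preceq I/\lambda$ and $\lambda B_h+\mathbb E^\rho z_hz_h^\top\succeq I/2$. For every $\pi$,*
$$\sum_h\mathbb E^\pi\|z_h\|^2\le D,\qquad\text{and hence}\qquad\sum_h\Pr\nolimits^\pi(\|\psi_h\|^2>L)\le D/L.$$

*Proof.* The first claim follows from $\Sigma_{L,h}\succeq\lambda LI$. Let $C_{t,h}$ be the mean of $\widehat C_{t,h}$. The whitened summands have norm at most one, so Hoeffding's inequality gives
$$\big\|\Sigma_{t-1,h}^{-1/2}(\widehat C_{t,h}-C_{t,h})\Sigma_{t-1,h}^{-1/2}\big\|\le1/(2LdH).$$
The final weight $w_h$ dominates the weight used in each round. Thus
$$\lambda LI+\sum_t\mathbb E^{\pi_t}[w_h\phi\phi^\top]\succeq\Sigma_{L,h}-\frac1{2L}\sum_t\Sigma_{t-1,h}\succeq\tfrac12\Sigma_{L,h}.$$
Dividing by $L$ and conjugating by $B_h^{1/2}$ proves the second claim.

Next, $\|z_h\|^2\le\sum_t\beta_{t,h}$ and $\mathbb E^{\pi_t}\beta_{t,h}=\mathrm{tr}(\Sigma_{t-1,h}^{-1}C_{t,h})$. The empirical trace is at most one, so it is at most $2\log(\det\Sigma_{t,h}/\det\Sigma_{t-1,h})$. Near-optimality of $\pi_t$ now gives
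$$\sum_h\mathbb E^\pi\|z_h\|^2\le\tfrac32+2dH\log(1+1/\lambda)\le D.\qquad\square$$

Let $\overline{\mathcal V}_h$ be $\widehat{\mathcal V}_h$ with each summand averaged over $s_i'\sim\mathbb P_h(\cdot\mid x_i)$.

**Lemma A.4.** *Fix a design and at most $e^\Pi$ functions $f$ bounded by $\Pi$. A fresh sample of size $N\in[\Pi,n]$ satisfies $\widehat G_h(y)\succeq I/4$ for all $h,y$. Moreover, $\widehat{\mathcal V}_h(x;q)$ and $\overline{\mathcal V}_h(x;q)$ are within $\Pi/\sqrt N$ of $\mathcal V_h(x;q)$, for all $x$ and all $q_h(x,y)=f(y)-c(x)$ with $|c|\le\Pi$.*

*Proof.* Each weight $g_h(x',y)$ is a quadratic polynomial in one bounded function of $y$, with bounded coefficients depending on $x'$. Hoeffding's inequality for the resulting $O(THd^2)$ scalar averages gives $\sup_y\|\widehat G_h(y)-G_h(y)\|\le\Pi/\sqrt N$. Since $G_h\succeq I/2$, this proves the first claim. It also lets us replace $\widehat G_h$ by $G_h$ at cost $\Pi/\sqrt N$.

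After this replacement, each summand is a polynomial in $(z_h(x),c(x))$. It has at most $3d^2$ coefficients, which are bounded functions of $(x_i,s_i')$ determined by $f$. Apply Hoeffding's inequality to these coefficients and to their conditional means, with a union bound over $f$. □

**Lemma A.5 (Fourth-moment design).** *The loop of Algorithm 1 exits. The final $\mathcal D^1$ satisfies, for all labels $q$ and policies $\pi$,*
$$J(q,\pi):=\sum_h\mathbb E^\pi\Big[\frac{\mathcal V_h(x_h;q)}{\ell_h(x_h)}-4q_h(x_h,s_{h+1})^4\Big]\le7D.$$

*Proof.* Take the pilot samples large enough that $|\widehat{\mathcal V}-\mathcal V|\le1/H$. On exit, $\sup J\le6D+2\le7D$. Every added pair has $J\ge6D-2\ge5D$. Consider the potential
$$\Psi=\sum_h\mathbb E_{\mathcal D}\big[g_h(x',s')^2\,z_h(x')^\top G_h(s')^{-1}z_h(x')\big]\ge0.$$
Initially $\Psi\le2D$, by Lemma A.3.

Adding $(\pi,q^2/\ell)$ replaces $G_h(y)$ by $G_h(y)+\Delta_h(y)/T$, where
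$$\Delta_h(y)=\mathbb E^\pi[q_h(x_h,y)^2z_hz_h^\top/\ell_h]\preceq9D^2R^2\sqrt{L_1}\,I\preceq TG_h(y).$$
Since $(1+u)^{-1}\le1-u/2$ on $[0,1]$,
$$(G+\Delta/T)^{-1}\preceq G^{-1}-\frac1{2T}G^{-1}\Delta G^{-1}.$$
By Fubini's theorem, the old terms of $\Psi$ decrease by at least $\frac1{2T}\sum_h\mathbb E^\pi[\mathcal V_h/\ell_h]$. The new term is at most $\frac2T\sum_h\mathbb E^\pi q_h^4$, because $\|z_h\|\le\ell_h$.

So $\Psi$ drops by at least $J/(2T)\ge5D/(2T)$. This can happen at most $4T/5$ times. □

### A.3 High Probability Events in Planning Phase

Let $\mathcal F_h$ be generated by the designs and by both main samples up to the step-$h$ actions. Given $\mathcal F_h$, the function $\widehat G_h^j$ is fixed and the next states are independent. On the $\mathcal F_h$-measurable event $\mathcal E_h=\{\widehat G_h^j(y)\succeq I/4\ \forall j,y\}$, each summand of $\xi_h^j(f)$ has norm at most $\Pi\|f\|_\infty/n$.

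Put $\mathring\xi_h^j(f)=\xi_h^j(f)-\mathbb E[\xi_h^j(f)\mid\mathcal F_h]$, and define the noise term, which is linear in $f$:
$$Z_h(x;f)=\begin{cases}\langle z_h^0(x),\mathring\xi_h^0(f)\rangle&\text{on }\mathcal X_h^0,\\ \langle z_h^1(x),\mathring\xi_h^1(f-\mathbb P_hf(x))\rangle&\text{on }\mathcal X_h^1,\\0&\text{on }\mathcal X_h^2.\end{cases}$$

Given the designs, $\widehat V_h$ is determined by five vectors: $\theta_h$, three vectors $\xi$, and one ridge vector. They have norm at most $n^2$, and the dependence is $\mathrm{poly}(n)$-Lipschitz. Hence $\widehat V_h$ lies in a fixed class $\mathcal W_h$ that has a sup-norm $n^{-2}$-net of size $e^{Cd\iota}$. The same is true of the optimal value functions.

**Lemma A.6.** *For all $h$ and $\pi$:*

*(i) On $\mathcal X_h^0\cup\mathcal X_h^1$, every $f$ bounded by $\Pi$ satisfies $|(\widehat{\mathbb P}_h-\mathbb P_h)f|\le2|Z_h(\cdot;f)|+\Pi/n$.*

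*(ii) Let $f=V$ or $f=V-V_{h+1}^r$, with $V\in\mathcal W_{h+1}$. Then $|Z_h(\cdot;f)|\le\Pi/\sqrt n$ and $\mathbb E^\pi|Z_h(x_h;f)|\le\Pi(\|f\|_{h+1}/\sqrt n+1/n)$.*

*(iii) For $V\in\mathcal W_{h+1}$, $|(\widetilde{\mathbb P}_h-\mathbb P_h)V|\le CH\sqrt{d\iota}\,e_h+\Pi/n$.*

*Proof.* Drop the indices. Linearity of the kernel gives
$$\mathbb E[\xi(f)\mid\mathcal F_h]=\int f(y)\,\widehat G(y)^{-1}\big(\widehat G(y)-\lambda B\big)B^{-1/2}\mu_h(dy).$$
Therefore, whenever $\|\psi(x)\|^2\le L$,
$$\big|\langle\psi(x),\mathbb E[\xi(f)\mid\mathcal F_h]\rangle-\mathbb P_hf(x)\big|=\lambda\Big|\int f\,\psi(x)^\top\widehat G^{-1}B^{1/2}d\mu_h\Big|\le4d^{3/2}\sqrt{\lambda L}\,\|f\|_\infty.\tag1$$

Now take $f=1$, or $f$ in a net of the functions in (ii). The multiplicative Chernoff bound gives $n^{-1}\sum_i\mathbb P_hf^2(x_i)\le4\|f\|_{h+1}^2+\Pi/n$. Bernstein's inequality, applied conditionally in each coordinate, then gives
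$$\|\mathring\xi(f)\|\le\Pi\big(\|f\|_{h+1}/\sqrt n+1/n\big).$$
This extends from the net to the whole class. Since $\mathbb E^\pi|\mathbb P_hf|\le\|f\|_{h+1}$, part (ii) follows.

With $f=1$, we get $\langle\psi^1,\xi^1(1)\rangle\ge1/2$ on $\mathcal X_h^1$. The error there is thus $\langle\psi^1,\xi^1(f-\mathbb P_hf(x))\rangle/\langle\psi^1,\xi^1(1)\rangle$. As $z^j=\psi^j$ on $\mathcal X^j_h$, (1) gives (i). Part (iii) is Lemma A.1 applied to the net. □

### A.4 Upper Bounding the Estimation Error

**Lemma A.7 (Chaining in time).** *For $r\in\mathcal R$ there are functions $f_h^{r,k}$, $0\le k\le\bar k=\lceil\log_2H\rceil$, with $f_{H+1}^{r,k}=0$ and $\|V_h^r-\sum_kf_h^{r,k}\|_\infty\le1/n$. With $b=3\cdot2^k\le6H$, they satisfy:*

*(i) $f_h^{r,k}$ is a difference of two optimal value functions, and $\|f_h^{r,k}\|_\infty\le b$.*

*(ii) The steps split into at most $9H/b$ intervals. On each, the sequence $(f_h^{r,k})_h$ takes at most $e^{C\iota(1+\mathfrak m)}$ values as $r$ varies.*

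*(iii) $\sum_h\mathbb E^\pi\mathbb V_hf_{h+1}^{r,k}\le20H^2$ for every $\pi$.*

*Proof.* Split the steps into consecutive intervals of length $2^k$, the last possibly shorter. For an interval $I$ ending at $t$, write $V_t^r=U_u$ with $\|u\|\le R$. Partition this ball into $e^{Cd\iota}$ cells of diameter $1/n$. Choose one representative reward from $\mathcal R$ in each occupied cell.

For $h\in I$, let $V_h^{(k)}$ be the optimal value function of the representative of $r$. Rewards lie in $[0,1]$, so
$$\|V_h^{(k)}-V_h^r\|_\infty\le1/n+t-h\le2^k.$$
Set $V^{(\bar k+1)}=0$ and $f^{r,k}=V^{(k)}-V^{(k+1)}$. The approximation claim and (i) follow. The intervals are nested, so two representatives determine the sequence on each interval. This proves (ii).

For (iii), put $N_h=H-V_h^{(k)}\in[0,H]$. Bellman optimality gives $\mathbb P_hN_{h+1}(s,a)\ge N_h(s)-j_h$ for every action. Here $j_h=2^{k+1}$ at the at most $H/2^k$ boundaries between intervals, and $j_h=0$ elsewhere. Hence
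$$\mathbb V_hN_{h+1}\le\mathbb P_hN_{h+1}^2-N_h^2+2Hj_h.$$
This telescopes to at most $5H^2$ under any policy. A difference of two such sequences has total variance at most $20H^2$. □

**Lemma A.8.** *For all $r\in\mathcal R$ and all $\pi$,*
$$\sum_h\mathbb E^\pi|Z_h(x_h;V_{h+1}^r)|\le C\iota H\sqrt{\iota D(L_0+\mathfrak m)/n}+\Pi/n.$$

*Proof.* There are at most $C\iota$ components in Lemma A.7, and the remainder contributes $\Pi/n$. So fix one component $f=f^{r,k}$, and put $q_h^f(x,y)=f_{h+1}(y)-\mathbb P_hf_{h+1}(x)$.

*Deviations.* Let $\nu_1$ be the initial distribution. For $h>1$, let $\nu_h$ be the probability measure proportional to $\sum_l|\mu_{h-1,l}|$. Under every policy, the law of $s_h$ is at most $d^{3/2}\nu_h$.

Let $S_h$ be the conditional covariance of $\mathring\xi_h^0(f_{h+1})$. On $\mathcal X_h^1$, the conditional variance of $Z_h(x;f_{h+1})$ is at most $\overline{\mathcal V}_h(x;q^f)/n$.

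Off $\mathcal E_h$, set $Y_h=0$. On $\mathcal E_h$, let $Y_h$ be the least integer $y\ge0$ meeting two requirements. The first is
$$\|\mathring\xi_h^0(f_{h+1})\|\le C\sqrt{\mathrm{tr}\,S_h+(\iota+y)\|S_h\|}+\Pi(\iota+y)/n.\tag2$$
The second is that, outside a set of states of $\nu_h$-measure at most $1/n$, all $x\in\mathcal X_h^1$ satisfy
$$|Z_h(x;f_{h+1})|\le\sqrt{2(\bar\kappa+y)\overline{\mathcal V}_h(x;q^f)/n}+\Pi(\bar\kappa+y)/n.\tag3$$

Lemma C.3 controls (2). For (3), use Bernstein's inequality, a union bound over actions, and Markov's inequality for the measure of the failing states. Together they give
$$\Pr(Y_h>y\mid\mathcal F_h)\le e^{-\iota-y}+2nA'e^{-\bar\kappa-y}=2e^{-\iota-y}.$$
Thus $\mathbb E[e^{Y_h/2}\mid\mathcal F_h]\le1+9e^{-\iota}\le1+1/H$. Since $Y_h$ is $\mathcal F_{h+1}$-measurable, $\mathbb E\exp(\frac12\sum_{h+1\in I}Y_h)\le e$ for each interval $I$. A union bound over the sequences in Lemma A.7(ii) yields, for all $r$ at once,
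$$\sum_hY_h\le C\iota(1+\mathfrak m)H/b.\tag4$$

*The region $\mathcal X^0$.* Here $g\equiv1$, $\|z_h^0\|^2\le L_0$ and $\widehat G_h^0\succeq I/4$. Therefore
$$\|S_h\|\le\frac{4b^2}n,\qquad\mathrm{tr}\,S_h\le\frac{16L_0}{n^2}\sum_i\mathbb V_hf_{h+1}(x_i).$$
Apply Hoeffding's inequality to the at most $e^\Pi$ component functions and use Lemma A.7(iii). This gives $\sum_h\mathrm{tr}\,S_h\le CL_0H^2/n$. By (2) and (4),
$$\sum_h\|\mathring\xi_h^0(f_{h+1})\|^2\le C\iota H^2(L_0+\mathfrak m)/n+\Pi/n^2.$$
Cauchy–Schwarz and Lemma A.3 bound the contribution of $\mathcal X^0$ by $CH\sqrt{\iota D(L_0+\mathfrak m)/n}+\Pi/n$.

*The region $\mathcal X^1$.* Let $\sigma^2=\sqrt D/(bH)$. By Lemma A.7,
$$\sum_h\mathbb E^\pi(\sigma q_h^f)^4\le\sigma^4\cdot4b^2\cdot20H^2=80D.$$
Since $\sigma U_u=U_{\sigma u}$ and $\sigma\le D$, some label is uniformly within $3/n$ of $\sigma q^f$. Lemma A.5 then gives $\sigma^2\sum_h\mathbb E^\pi[\mathcal V_h(x_h;q^f)/\ell_h]\le CD$. By Lemma A.4,
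$$\sum_h\mathbb E^\pi\big[\overline{\mathcal V}_h(x_h;q^f)/\ell_h\big]\le CbH\sqrt D.\tag5$$

Lemma A.3 gives $\sum_h\mathbb E^\pi\ell_h^2\le2D$ and $\sum_h\Pr^\pi(\mathcal X_h^1)\le m_0=\min\{H,D/L_0\}$. Hence
$$\sum_h(\bar\kappa+Y_h)\,\mathbb E^\pi[\mathbf 1_{\mathcal X_h^1}\ell_h]\le\sqrt{2D}\Big(\bar\kappa\sqrt{m_0}+\sum_hY_h\Big).\tag6$$
The exceptional states contribute at most $\Pi/n$. On the others, apply Cauchy–Schwarz to (3), using (4)–(6) and $\bar\kappa\sqrt{m_0}\le L_0$. The contribution of $\mathcal X^1$ is at most
$$C\sqrt{\frac{bHD}n\Big(L_0+\frac{\iota(1+\mathfrak m)H}b\Big)}+\frac\Pi n\le CH\sqrt{\frac{\iota D(L_0+\mathfrak m)}n}+\frac\Pi n.\qquad\square$$

### A.5 Proof of Theorem 4.1

Fix $r\in\mathcal R$ and let $\zeta_h=|(\widehat{\mathbb P}_h-\mathbb P_h)\widehat V_{h+1}|$. Clipping cannot increase the Bellman error. For the returned policy $\hat\pi$ and an optimal policy $\pi^*$, telescoping gives
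$$V_h^r-\widehat V_h\le\mathbb E^{\pi^*}\Big[\sum_{t\ge h}\zeta_t\,\Big|\,s_h\Big],\qquad\widehat V_h-V_h^{\hat\pi}\le\mathbb E^{\hat\pi}\Big[\sum_{t\ge h}\zeta_t\,\Big|\,s_h\Big].\tag7$$
So the sub-optimality is at most $2\sup_\pi\sum_h\mathbb E^\pi\zeta_h$.

Lemmas A.1 and A.6 give $\sup_\pi\mathbb E^\pi\zeta_h^2\le\Pi/n$. Apply Jensen's inequality to (7), following an arbitrary policy before step $h$. Since $V_h^{\hat\pi}\le V_h^r$, this gives
$$\|\widehat V_h-V_h^r\|_h\le\Pi/\sqrt n.\tag8$$
By Lemma A.6(ii), replacing $\widehat V_{h+1}$ with $V_{h+1}^r$ inside $Z_h$ costs $\Pi/n$. Lemmas A.6(i) and A.8 then control $\mathcal X^0\cup\mathcal X^1$.

On $\mathcal X^2$, Lemmas A.1, A.3 and A.6(iii) bound the contribution by
$$CH\sqrt{d\iota}\,\sqrt{D/L_1}\,\sqrt{H\iota\Pi_0/n}+\Pi/n\le CH\sqrt{D/n}+\Pi/n.$$
Including the loss from reducing the action set, the sub-optimality is at most
$$C\iota^2\sqrt{dH^3(L_0+\mathfrak m)/n}+\Pi/n.$$
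The algorithm uses at most $5n+\Pi$ episodes, and $\bar\kappa\le C\iota\kappa$. Solving for $n$ proves the theorem. The requirement $n\ge\Pi$ is absorbed in the lower-order term because $\epsilon\le H$. □

## B Proof of Lower Bound (Theorem 6.1)

**Hard Instance for (a)** Let $k=\lfloor\min\{\log_2A,d/140\}\rfloor$. Let $p$ be the largest prime with $p^2\le\min\{H,d/(35k)\}$. Set
$$J=\lfloor d/(35kp^2)\rfloor,\qquad m=\lfloor H/4\rfloor,\qquad\Delta=72\epsilon/(kH^2).$$
Then $k\ge c\kappa$, $p^2Jk\ge d/70$ and $k\Delta\le1/(32H)$. Bertrand's postulate gives $p\ge c\sqrt{\min\{H,d/\kappa\}}$.

Consider the $p^2$ non-vertical lines in $\mathbb F_p^2$. Assign to the slopes $\tau\in\mathbb F_p$ distinct points $\chi_\tau\in\{0,\dots,\lceil\sqrt p\rceil-1\}^2$, and put
$$\beta_\tau(u)=\frac{8+\|\chi_\tau-\chi_u\|^2}{32H}.$$
Squared distances are at most $2p$, so $2\sum_u\beta_\tau(u)\le3/8$. At most $8i$ grid points lie at sup-distance $i\ge1$ from a given point, so
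$$\sum_u1/\beta_\tau(u)\le CH\log H.\tag9$$

The MDP has three kinds of states, and surplus actions are duplicates.

- *Goals.* Each line has one absorbing goal state.
- *Hubs.* These are the start state $o$ and the states $(v,u,\pm)$, for points $v$ and slopes $u$. At a hub the agent may choose any line. It then moves to the site $(v,\tau,i)$, where $v$ is uniform on that line, $\tau$ is its slope, and $i$ is uniform in $\{1,\dots,J\}$. At $(v,u,+)$ it may instead enter the goal of the line through $v$ with slope $u$.
- *Sites.* At $(v,\tau,i)$ the agent chooses $a\in\{\pm1\}^k$. At step $2t$ with $t\le m$, it moves to $(v,u,\pm)$ with probability $\beta_\tau(u)\pm\Delta\langle a,\omega_{t,v,i,u}\rangle$, and otherwise to $o$. At all other steps it moves to $o$.

The unknown parameters are $\omega_{t,v,i,u}\in\{\pm1\}^k$.

Choosing a line has its own one-hot feature. Entering or staying in a goal has that goal's one-hot feature. A site has the feature
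$$5^{-1/2}\Big(\mathbf e_v\otimes\big(1,\ \chi_\tau/\sqrt p,\ \|\chi_\tau\|^2/(2p)\big),\ \ \mathbf e_{v,i}\otimes a/\sqrt k\Big).$$
Expanding $\|\chi_\tau-\chi_u\|^2$ shows that the kernel is linear, with each coordinate measure of total variation at most $\sqrt5$. We use $p^2(6+Jk)\le d/5$ coordinates, so zero-padding satisfies Definition 3.1.

For a line $j$, the reward $r^j$ pays $1$ for the feature of its goal at steps $h>2m$, and zero otherwise.

**Proof of (a)** Let $\widehat\omega_{t,v,i,u}$ be the action at site $(v,u,i)$ and step $2t$ of the policy returned for the line through $v$ with slope $u$. For a line $j$ of slope $u$, let $E_{t,j}$ be the Hamming distance between $\widehat\omega_{t,v,i,u}$ and $\omega_{t,v,i,u}$. It is averaged over $v\in j$, over $i$, and over any randomization of the policy.

Call round $t$ a success if it ends in a hub from which goal $j$ can be entered. Put $\alpha=1/(4H)+k\Delta$. Choosing line $j$ succeeds with probability $\alpha-2\Delta E_{t,j}$. Any other line meets $j$ at most once, so it succeeds with probability at most
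$$\frac1p\cdot\frac{9+2p}{32H}\le\frac{6.5}{32H}\le\alpha-2k\Delta.$$
Since $(1-\alpha)^m\ge0.9$, the sub-optimality for $r^j$ is at least
$$(H-2m)\Big[\prod_{t\le m}(1-\alpha+2\Delta E_{t,j})-(1-\alpha)^m\Big]\ge0.9H\Delta\sum_tE_{t,j}.\tag{10}$$

Draw $\omega$ uniformly. Flipping one sign of $\omega_{t,v,i,u}$ changes two transition probabilities by $2\Delta$. Each visit to $(v,\tau,i)$ at step $2t$ therefore contributes KL divergence at most $10\Delta^2/\beta_\tau(u)$, by the $\chi^2$ bound.

There are $mp^3Jk$ signs, and an episode has at most $m$ relevant visits. By the chain rule and (9), the average divergence between neighboring instances is at most $CK\Delta^2H\log H/(p^3J)$.

Suppose this is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The average sign is then wrong with probability at least $1/4$ (Assouad's argument).

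Pairs $(v,u)$ correspond bijectively to pairs $(j,v\in j)$. So for some $\omega$ and $j$, the variable $\sum_tE_{t,j}/(mk)\in[0,1]$ has mean at least $1/4$. It exceeds $1/8$ with probability at least $1/7>\delta$. In that event (10) exceeds $\epsilon$, because $m\ge H/8$. This contradicts correctness, so
$$K\ge\frac{c\,p^3J}{\Delta^2H\log H}\ge\frac{c\,dkpH^3}{\epsilon^2\log H}.\qquad\square$$

**Proof of (b)** Let $s=\lfloor(d-2)/3\rfloor$, $m=\lfloor H/2\rfloor$ and $\Delta=48\epsilon/H$. The Gilbert–Varshamov bound gives a code $\mathcal C\subset\{\pm1\}^s$ with pairwise inner products at most $s/2$ and size $\lfloor\min\{e^{s/8},M/(dH)\}\rfloor$. Thus $\log|\mathcal C|\ge c\,\mathfrak m$.

In the start state, the agent may wait, enter an absorbing safe state, or take one of $s$ gambles. Gamble $i$ at step $h$ leads to the absorbing state $(y,\pm)$, $1\le y\le s$, with probability $(1\pm\Delta\omega_{h,i,y})/(2s)$. Here $\omega_{h,i}\in\mathcal C$ for $h\le m$, and $\omega_{h,i}=0$ afterwards. One-hot features need $3s+2\le d$ coordinates, since entering and staying in the safe state share a feature.

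For $h\le m$, $i\le s$ and $u\in\mathcal C$, define a reward as follows, with all other payments zero.

- At step $h$, it pays $1$ for gamble $i$ and for the safe feature.
- After step $m$, it pays $(1\pm u_y)/2$ in state $(y,\pm)$, and $1/2+3\Delta/8$ for the safe feature.

There are at most $M$ such rewards.

If $u=\omega_{h,i}$, gamble $i$ at step $h$ beats every alternative by at least $(H-m)\Delta/8\ge3\epsilon$. Otherwise it loses to the safe state by at least that much. So an $\epsilon$-optimal policy takes this gamble with probability above $1/2$ exactly when $u=\omega_{h,i}$. A correct algorithm therefore identifies all of $\omega$ with probability at least $7/8$.

Each episode contains at most one gamble. Comparison with the model $\omega=0$ bounds the mutual information between a uniform $\omega$ and the data by $K\Delta^2$. Fano's inequality gives $K\Delta^2\ge\frac78ms\log|\mathcal C|-\log2$, which is (b). □

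## C Auxiliary Lemmas

**Lemma C.1 (CoverTraj; Wagenmaker et al., 2022, Section 5).** *Consider a linear MDP with a fixed start state and $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$. Fix a step $h$ and tolerances $\gamma_1,\dots,\gamma_m\in(0,1]$. There is an algorithm, computationally efficient for finite action sets, that uses at most*
$$\mathrm{poly}\big(d,H,m,\log(1/\delta),\log(1/\min_i\gamma_i)\big)\sum_i2^i/\gamma_i^2$$
*episodes. With probability at least $1-\delta$, it partitions the feature space into sets $\mathcal Y_1,\dots,\mathcal Y_{m+1}$ with $\sup_\pi\Pr^\pi(\phi(x_h)\in\mathcal Y_i)\le2^{1-i}$. For $i\le m$ and $\phi\in\mathcal Y_i$, we have $\|\phi\|_{\Lambda^{-1}}\le\gamma_i$, where $\Lambda$ is $I$ plus the Gram matrix of the collected step-$h$ features.*

**Lemma C.2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|\le1$, and let $\eta_i$ be martingale differences with $|\eta_i|\le b$. Put $\Lambda_N=I+\sum_{i\le N}\phi_i\phi_i^\top$. With probability at least $1-e^{-t}$, for all $N$,*
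$$\Big\|\sum_{i\le N}\eta_i\phi_i\Big\|_{\Lambda_N^{-1}}^2\le b^2\big(d\log(1+N)+2t\big).$$

**Lemma C.3 (Talagrand's inequality; Massart, 2000).** *Let $X_i$ be independent centered random vectors with $\|X_i\|\le b$, and let their sum have covariance $S$. With probability at least $1-e^{-t}$,*
$$\Big\|\sum_iX_i\Big\|\le C\big(\sqrt{\mathrm{tr}\,S}+\sqrt{t\|S\|}+bt\big).$$

## D Computational Tractability

Apart from CoverTraj, the algorithm performs value iteration and $d\times d$ linear algebra on stored samples. Its running time is therefore polynomial in $d,H,A,n$ and the number of labels. We show that $M$ labels suffice when $\mathcal R$ is known and $\log M\le d$.

First apply Lemma A.1 with a parameter $N_0$. For each $r\in\mathcal R$, run Algorithm 2 with $\widetilde{\mathbb P}$ in place of $\widehat{\mathbb P}$, obtaining $\widetilde Q^r$ and $\widetilde V^r$. As in Lemma A.2, the Bellman errors are at most $\Pi e_h$. The argument for (8) bounds the mean-square errors of $\widetilde Q^r$ and $\widetilde V^r$ by $\Pi/N_0$ under every policy. Use the labels
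$$q_h^r(x,y)=\sigma\big(\widetilde V_{h+1}^r(y)-\widetilde Q_h^r(x)+r_h(x)\big),\qquad\sigma^2=\sqrt D/H^2.$$

Lemmas A.4 and A.5 hold unchanged. In Lemma A.8, take the single component $f=V^r$, with $b=H$ and one interval. Only the approximation by a label needs checking.

The difference $q^r-\sigma q^f$ is a function of $y$ plus a function of $x$. Both are bounded by $\Pi$ and have mean square at most $\Pi/N_0$ under every policy. Exchanging $q^r$ and $\sigma q^f$ therefore changes $\mathbb E^\pi q_h^4$ and $\mathbb E^\pi\mathcal V_h$ by at most $\Pi/\sqrt{N_0}$. For a large enough polynomial $N_0$, this is at most $1/H$. Thus (5) holds, and Theorem 4.1 follows as before. □

The proof of Theorem 6.1(a) also applies when its at most $H$ rewards are disclosed in advance. So for $H\log_2A\le d\le A$, this version is both efficient and minimax optimal for known lists with $H\le M\le\mathrm{poly}(d,H)$.
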